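\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\phi}{\varphi}
\renewcommand{\bar}[1]{\overline{#1}}

\begin{document}

\title[Sharp rates for $\ell_p$-based learning]{Sharp rates for the convergence of $\ell_p$-based semi-supervised learning to Lipschitz learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

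\begin{abstract}
This paper determines how quickly $\ell_p$-based semi-supervised learning turns into Lipschitz learning, and forgets the data distribution, as $p\to\infty$. Formal expansions suggest the rate $1/p$. We show that the worst-case rate is $p^{-1/2}$.

In the first part we work on arbitrary graphs. For $2\le p\le n^{1/10}$, the largest possible uniform distance between the two learned functions on an unweighted graph with $n$ vertices is of order $\min\{1,\log n/\sqrt p\}$. The transition to Lipschitz learning thus takes place at $p\approx\log^2n$, although the two energies are already equivalent at $p\approx \log n$. We deduce this from an optimal estimate, valid for all $p\ge2$, on the sensitivity of the learned function to the edge weights. We also show that the path followed by homotopy on $p$ has speed at most $p^{-3/2}$, up to logarithms.

In the second part we treat the continuum problem in dimension $d$, with a measurable density that varies by a factor $K$. We prove the rate $\sqrt{(d+\log K)/p}$ with an absolute constant, and show that the dependence on $p$ and $K$ is optimal already in the plane. For constant density, this improves Bungert's rate $p^{-1/4}$ for $p$-harmonic functions to $p^{-1/2}$ in every bounded domain.
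\end{abstract}

\maketitle

\section{Introduction}

Semi-supervised learning aims to compensate for a shortage of labels by using the distribution of the unlabeled data. In the graph-based approach, the data points are the vertices $\X$ of a graph whose edges $e$ carry similarity weights $w_e>0$. Labels $g$ are known on a subset $\mO\subset\X$ and are extended by minimizing a smoothness functional. The quadratic functional of Zhu, Ghahramani and Lafferty \cite{ZGL} degenerates when there are very few labels \cite{NSZ}. El Alaoui et al.\ \cite{ElAlaoui} therefore proposed to minimize
\begin{equation}\label{eq:Jp}
J_p(u)=\sum_{e}w_e|\nabla_eu|^p
\end{equation}
with $p>2$, where $\nabla_eu=u(y)-u(x)$ for an edge $e$ oriented from $x$ to $y$. The limit $p\to\infty$ is \emph{Lipschitz learning} \cite{KRSS}.

The choice of $p$ involves a trade-off. On random geometric graphs sampled from a density $\rho$ on $\R^d$, the continuum energy is $\int\rho^2|\nabla u|^p\,dx$, and isolated labels survive only when $p>d$ \cite{ST}. On the other hand, the Euler--Lagrange equation can be written as
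\begin{equation}\label{eq:formal}
\Delta_\infty u+\frac1{p-2}\big(\Delta u+2\nabla\log\rho\cdot\nabla u\big)=0,
\end{equation}
where $\Delta_\infty u$ is the second derivative of $u$ in the direction of $\nabla u$. Hence $\rho$ drops out at $p=\infty$ \cite{ElAlaoui,Calder}. Flores, Calder and Lerman \cite{FCL} found that on symmetrized $k$-nearest neighbor ($k$-NN) graphs a drift along $\nabla\log\rho$ persists in the limit. They also computed minimizers of \eqref{eq:Jp} by Newton's method with homotopy on $p$ (see \cite{Livne} for a recent solver of this kind). They observed that the solution hardly changes beyond $p=10$, and that the steps in $p$ can be made longer and longer.

These findings raise a quantitative question. How large must $p$ be before $\ell_p$-based learning is indistinguishable from Lipschitz learning, and how much can the data distribution matter at a given $p$? There are two natural guesses. Equation \eqref{eq:formal} suggests an effect of order $1/p$. On a graph with $n$ vertices, the $\ell_p$ and $\ell_\infty$ norms of the gradient agree asymptotically once $p\gg\log n$, which suggests that the minimizers do too. We show that both guesses fail in the worst case.

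On a fixed graph, convergence as $p\to\infty$ follows from the theory of the P\'olya algorithm \cite{EH,KRSS}, which gives an error $O(1/p)$ with a constant depending on the instance. We know of no earlier bound that is informative when $p$ is polylogarithmic in $n$. The difficulty is that for large $p$ the energy only sees the steepest edges, so nearly minimal energy says nothing about most vertices. In the continuum, convergence is due to Bhattacharya, DiBenedetto and Manfredi \cite{BDM} and Jensen \cite{Jensen}. The closest earlier work is that of Bungert \cite{Bungert}. For constant density and Lipschitz Dirichlet data he proved the rate $p^{-1/4}$, improved it to $p^{-1/2}$ when the gradient is bounded away from zero, and noted that no rate better than $1/p$ is possible. Interior gradient estimates that are uniform in $p$, again for constant density, were obtained recently in \cite{Uniform}.

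\subsection{Main results and contributions}\label{sec:main}

We first define the problems. Let $G$ be a connected simple graph with $n\ge3$ vertices, let $\mO\ne\emptyset$, and let $g:\mO\to[0,1]$. For $p\ge2$ we write $u_p[w]$ for the minimizer of \eqref{eq:Jp} subject to $u=g$ on $\mO$. It takes values in $[0,1]$ and is characterized by
\begin{equation}\label{eq:EL}
\sum_ew_e|\nabla_eu|^{p-2}\nabla_eu\,\nabla_e\phi=0\quad\text{for all }\phi\text{ vanishing on }\mO.
\end{equation}
We write $u_\infty[w]$ for the solution of Lipschitz learning, that is, the unique \cite{KRSS} extension of $g$ with
\begin{equation}\label{eq:inf}
\max_{y\sim x}w_{xy}(u(y)-u(x))+\min_{y\sim x}w_{xy}(u(y)-u(x))=0\quad\text{for }x\notin\mO.
\end{equation}
As in \cite{FCL}, there are two ways to send $p\to\infty$. The functions $u_p[w]$ tend to the unweighted solution $u_\infty[1]$, while $u_p[w^p]$ tends to $u_\infty[w]$. We call the ratio of the supremum to the infimum of a positive function its \emph{contrast}. Throughout, $C$ and $c$ are positive absolute constants.

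\subsubsection{Convergence to Lipschitz learning on graphs}
For large $n$ and $2\le p\le n^{1/10}$, Theorems \ref{thm:lip} and \ref{thm:lower} show that
\[
c\min\Big\{1,\frac{\log n}{\sqrt p}\Big\}\le\sup_{G,\mO,g}\big\|u_p[1]-u_\infty[1]\big\|_\infty\le C\min\Big\{1,\frac{\log n}{\sqrt p}\Big\},
\]
where the supremum is over graphs with $n$ vertices. Thus the two methods agree asymptotically on all unweighted graphs if and only if $p\gg\log^2n$. The upper bound holds for all $p\geq 2$ and all weights of polynomial contrast. The lower bound needs only two labels.

\subsubsection{Sensitivity to the weights and homotopy on $p$}
Suppose weights of polynomial contrast are multiplied by arbitrary factors in $[1,\ee^\kappa]$. Theorem \ref{thm:weights} shows that the learned function moves by at most
\[C\min\{\kappa,\sqrt\kappa\}\sqrt{\frac{\log n}p},\]
and Theorem \ref{thm:lower} shows that this is optimal jointly in $\kappa$, $n$ and $p$. Theorem \ref{thm:homotopy} shows that the homotopy path is Lipschitz in the variable $p^{-1/2}$, with a polylogarithmic constant.

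\subsubsection{Rates in the continuum}
Theorem \ref{thm:cont} gives the rate $\sqrt{(d+\log K)/p}$ for every measurable weight of contrast $K$, with no assumption on the gradient. It covers the Dirichlet problem in every bounded open set, and learning from an arbitrary closed set of labels in a uniformly convex domain. Theorem \ref{thm:contlower} gives a matching lower bound in a disc, with fixed smooth labels.

\subsubsection{Methods}
The main idea is to compare a minimizer $u$ with a strict supersolution $v$ of the equation for a \emph{different} weight. There is no maximum principle between the two, but strictness forces the energy of $v$ in $\{u-v>t\}$ to decay exponentially in $t$. This reaches edges whose share of the energy is exponentially small in $p$.

Several ingredients are classical. Concave changes of the unknown are a standard source of strictness for $\Delta_\infty$ \cite{Jensen}, and energy estimates on level sets are the basic tool for quasiminimizers \cite{GG}. Section \ref{sec:small} uses the adjoint method of Evans \cite{Evans}, which yields square-root rates for vanishing viscosity and was applied to a viscous regularization of $\Delta_\infty$ by Evans and Smart \cite{ES}. Other sources are credited where they are used.

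\section{Convergence rates on graphs}\label{sec:graphs}

All results in this section are deterministic. In particular, the upper bounds apply to connected $k$-NN graphs for any $k$, any dimension and any data distribution.

\subsection*{Notation}
\begin{itemize}
\item[$W$:] The contrast of the weights $w$.
\item[$\kappa$:] The logarithm of the contrast of $\tilde w/w$, where $\tilde w$ is a second set of weights on $G$.
\item[$\Lambda$:] The number $\log n+p^{-1}\log W$. It satisfies $1\le\Lambda\le\log(nW)$.
\end{itemize}

\subsection{Upper and lower bounds}

\begin{theorem}[Sensitivity to the weights]\label{thm:weights}
For all $p\ge2$ we have
\[\|u_p[\tilde w]-u_p[w]\|_\infty\le C\min\{\kappa,\sqrt\kappa\}\sqrt{\Lambda/p}.\]
\end{theorem}
\begin{proof}
Combine Propositions \ref{prop:large} and \ref{prop:small} below.
\end{proof}

\begin{theorem}[Convergence to Lipschitz learning]\label{thm:lip}
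For all $p\ge2$ we have
\[\|u_p[w]-u_\infty[1]\|_\infty+\|u_p[w^p]-u_\infty[w]\|_\infty\le C\,\frac{\log(nW)}{\sqrt p}.\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:reweight} below, $u_\infty[1]=u_p[\tilde w]$, where $\tilde w/w$ has contrast at most $n^2W$. Similarly $u_\infty[w]=u_p[\hat w]$, where $\hat w/w^p$ has contrast at most $n^2W$. We apply Theorem \ref{thm:weights} with base weights $w$ and $w^p$, respectively. In both cases $\kappa\le2\log(nW)$ and $\Lambda\le\log(nW)$.
\end{proof}

\begin{theorem}[Homotopy on $p$]\label{thm:homotopy}
Let $u_p$ denote either $u_p[w]$ or $u_p[w^p]$. For $2\le p<q<\infty$ we have
\[\|u_p-u_q\|_\infty\le C\log^{3/2}(nW)\big(p^{-1/2}-q^{-1/2}\big).\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There exists $n_0$ such that the following hold for $n\ge n_0$ and $2\le p\le n^{1/10}$.
\begin{enumerate}
\item[(i)] For $0<\kappa\le\log n$ there are a graph with $n$ vertices, two of them labeled, and weights $\tilde w$ with values in $[1,\ee^\kappa]$, such that
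\[\|u_p[\tilde w]-u_p[1]\|_\infty\ge c\min\Big\{1,\ \min\{\kappa,\sqrt\kappa\}\sqrt{\frac{\log n}p}\Big\}.\]
\item[(ii)] There is a graph with $n$ vertices, two of them labeled, such that
\[\|u_p[1]-u_\infty[1]\|_\infty\ge c\min\Big\{1,\frac{\log n}{\sqrt p}\Big\}.\]
\end{enumerate}
\end{theorem}

Theorems \ref{thm:homotopy} and \ref{thm:lower} are proved in Sections \ref{sec:small} and \ref{sec:lower}. We first record some consequences.

\begin{remark}
If $p_n\gg\log^2(nW)$, Theorem \ref{thm:lip} transfers every uniform continuum limit for Lipschitz learning, such as those in \cite{Calder,BCR}, to $u_{p_n}[w^{p_n}]$. Also, applying Theorem \ref{thm:weights} to $w^p$ and $\tilde w^p$ and sending $p\to\infty$ gives a stability estimate for Lipschitz learning itself:
\[\|u_\infty[\tilde w]-u_\infty[w]\|_\infty\le C\sqrt{\kappa\log(nW)}.\]
\end{remark}

\begin{remark}
By Theorem \ref{thm:homotopy}, one can go from $p=2$ to $p=\infty$ in $O(\eta^{-1}\log^{3/2}(nW))$ stages, with consecutive solutions within $\eta\le 1$ at every vertex, by spacing $p^{-1/2}$ evenly. The steps in $p$ then grow like $p^{3/2}$, in line with the observations of \cite{FCL}. This bounds the error of each warm start. It does not bound the number of Newton iterations per stage.
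\end{remark}

We now show that Lipschitz learning is \emph{exactly} $\ell_p$-based learning for weights that are off by a factor independent of $p$. The proof uses the steepest paths of \cite{Lazarus,KRSS}.

\begin{lemma}\label{lem:reweight}
For every $p\ge2$ there are weights $w^{p-1}\le\tilde w\le n^2w^{p-1}$ with $u_\infty[w]=u_p[\tilde w]$.
\end{lemma}
\begin{proof}
Let $u=u_\infty[w]$, orient the edges so that $\nabla_eu\ge0$, and call $\sigma_e=w_e\nabla_eu$ the slope of $e$. Suppose $\sigma_e>0$. If the head of $e$ is unlabeled, then by \eqref{eq:inf} an edge of slope at least $\sigma_e$ leaves it. If the tail is unlabeled, such an edge enters it. Since $u$ increases strictly along these edges, repeating this gives a directed path $P_e$ through $e$, from $\mO$ to $\mO$, on which all slopes are at least $\sigma_e$.

Send $\sigma_e^{p-1}$ units of flow along each $P_e$, and let $f$ be the total flow. It is conserved at unlabeled vertices. An edge $e$ lies on $P_e$, and lies on $P_{e'}$ only if $\sigma_{e'}\le\sigma_e$. Therefore $\sigma_e^{p-1}\le f_e\le n^2\sigma_e^{p-1}$. Set $\tilde w_e=f_e/(\nabla_eu)^{p-1}$ if $\sigma_e>0$, and $\tilde w_e=w_e^{p-1}$ otherwise. Conservation of $f$ is then \eqref{eq:EL} for $\tilde w$.
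\end{proof}

\subsection{Large changes in the weights}\label{sec:large}

To have a chain rule, we replace each edge $e$ by a unit interval carrying the measure $d\mu=w_e\,dx$. On this metric graph, $W^{1,p}$ consists of the continuous functions that are $W^{1,p}$ on each edge. By Jensen's inequality, the piecewise linear extension of $u_p[w]$ minimizes $\int|\nabla u|^p\,d\mu$ among all extensions of $g$ in $W^{1,p}$.

The next lemma holds both on the metric graph and on the domains of Section \ref{sec:cont}.

\begin{lemma}\label{lem:level}
Let $1\le a\le K$, and let $u$ minimize $\int a|\nabla u|^p\,d\mu$ for its values on $\mO$. Let $v$ be Lipschitz and suppose that $u-v\le t$ on $\mO$. Define
\[\phi_t=(u-v-t)_+\quad\text{and}\quad\E(t)=\int_{\{u-v>t\}}|\nabla v|^p\,d\mu.\]
Then
\begin{equation}\label{eq: level}
\int|\nabla v|^{p-2}\nabla v\cdot\nabla\phi_t\,d\mu\le(K^{1/p}-1)\E(t)\quad\text{and}\quad\|\nabla\phi_t\|_{L^p(\mu)}\le(K^{1/p}+1)\E(t)^{1/p}.
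\end{equation}
\end{lemma}
\begin{proof}
Let $A=\{u-v>t\}$. The competitor $u-\phi_t$ has gradient $\nabla v$ in $A$ and $\nabla u$ elsewhere, so $\int_A|\nabla u|^p\,d\mu\le K\E(t)$. Since $\nabla\phi_t=(\nabla u-\nabla v)1_A$, the claims follow from the H\"older and triangle inequalities.
\end{proof}

\begin{proposition}\label{prop:large}
We have $\|u_p[\tilde w]-u_p[w]\|_\infty\le65\sqrt{\kappa\Lambda/p}$.
\end{proposition}
\begin{proof}
Write $u=u_p[\tilde w]$, $u_0=u_p[w]$ and $\gamma=\sqrt{\kappa\Lambda/p}$. We may assume $0<\gamma\le1$, so that $\kappa\le p$. It suffices to bound $u-u_0$ from above, since we can replace $g$ by $1-g$.

Case 1. Suppose $\gamma\ge n^{-2}$. On the metric graph define
\[v=\gamma^{-1}(1-\ee^{-\gamma u_0}),\qquad\text{so that}\qquad u_0-\gamma\le v\le u_0.\]
Let $\phi\ge0$ vanish on $\mO$. Testing the equation for $u_0$ with $\ee^{-(p-1)\gamma u_0}\phi$ gives
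\[\int|\nabla v|^{p-2}\nabla v\cdot\nabla\phi\,d\mu=(p-1)\gamma\int\ee^{\gamma u_0}|\nabla v|^p\phi\,d\mu\ge(p-1)\gamma\int|\nabla v|^p\phi\,d\mu.\]
After multiplying $\tilde w$ by a constant, Lemma \ref{lem:level} applies with $K=\ee^\kappa$ for all $t\ge\gamma$, and $K^{1/p}-1\le2\kappa/p$. Since $\phi_t\ge\tau$ on $\{u-v>t+\tau\}$, we obtain
\[(p-1)\gamma\tau\,\E(t+\tau)\le\frac{2\kappa}p\,\E(t).\]
For $\tau=12\kappa/(p^2\gamma)$ this implies $\E(t+\tau)\le\E(t)/3$.

We iterate $k=\lceil4p\Lambda\rceil\le5p\Lambda$ times, starting from $\E(\gamma)\le n^2\max w$. At the level $t=\gamma+k\tau\le61\gamma$ we find
\[\E(t)\le n^2\ee^{-4p\Lambda}\max w\le n^{-3p}\min w.\]
By the second estimate of Lemma \ref{lem:level}, $\phi_t$ changes by at most $4n^{-3}$ across each edge. Since it vanishes on $\mO$, at every vertex we have $u-u_0\le u-v\le t+4n^{-2}\le65\gamma$.

Case 2. Suppose $\gamma<n^{-2}$ and $H=\max_\X(u-u_0)>0$. The values of $u-u_0$ on $\X$ include $0$ and $H$, so they have a gap of length at least $H/n$ in $[0,H]$. The set $A$ of vertices above the gap contains no labels. Orient the edges between $A$ and its complement into $A$, so that $\nabla_eu\ge\nabla_eu_0+H/n$ on each of them.

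Normalize $\tilde w$ so that $r_e=(\tilde w_e/w_e)^{1/(p-1)}\in[\ee^{-\kappa/(p-1)},1]$. Taking $\phi=1_A$ in \eqref{eq:EL} for both $u$ and $u_0$ shows that one of these edges has $r_e\nabla_eu\le\nabla_eu_0$. Hence $H/n\le(1-r_e)|\nabla_eu|\le\kappa/(p-1)$, and so $H\le2n\gamma^2\le\gamma$.
\end{proof}

\subsection{Small changes in the weights and in $p$}\label{sec:small}

We use the structure behind the Newton iteration of \cite{FCL}: the minimizer is harmonic for the linearization of its own equation. Normalize $\max w=1$ and let $u=u_p[w]$. Define $c_e=w_e|\nabla_eu|^{p-2}$ if $\nabla_eu\ne0$, and $c_e=1$ otherwise. Then $0<c_e\le1$, and \eqref{eq:EL} reads
\begin{equation}\label{eq:harm}
\sum_ec_e\nabla_eu\,\nabla_e\phi=0\quad\text{for all }\phi\text{ vanishing on }\mO.
\end{equation}
Fix $x\notin\mO$. Let $\Gamma\ge0$ be the Green's function, which vanishes on $\mO$ and satisfies
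\begin{equation}\label{eq:green}
\sum_ec_e\nabla_e\Gamma\,\nabla_e\phi=\phi(x)\quad\text{for all }\phi\text{ vanishing on }\mO.
\end{equation}
We write $i_e=c_e\nabla_e\Gamma$. The Cauchy--Schwarz step in the next proof is modeled on the duality of $H^1$ and BMO \cite{FS}.

\begin{lemma}\label{lem:green}
With sums taken over the edges where $\nabla_eu\ne0$, we have
\[\sum_e|i_e\nabla_eu|\le3\sqrt{p\Lambda}\quad\text{and}\quad\Big|\sum_ei_e\nabla_eu\,\log(w_e|\nabla_eu|^p)\Big|\le18\sqrt{p\Lambda}\,\log n.\]
\end{lemma}
\begin{proof}
Let $I_e$ be the interval between the values of $\Gamma$ at the endpoints of $e$, and let $\Gamma_e$ be the sum of these values. Taking $\phi=1_{\{\Gamma>s\}}$ in \eqref{eq:green} gives
\begin{equation}\label{eq:flux}
\sum_{e:\,s\in I_e}|i_e|\le1\quad\text{for a.e.\ }s>0.
\end{equation}
In particular $|i_e|\le1$. Put $q_e=c_e\Gamma_e|\nabla_eu|^2=\Gamma_ew_e|\nabla_eu|^p$, and let $U$ be the extension of $g^2$ that is harmonic for the conductances $c_e$. Taking $\phi=u\Gamma$ in \eqref{eq:harm} and $\phi=U-u^2$ in \eqref{eq:green} gives
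\begin{equation}\label{eq:qv}
\sum_eq_e=-\sum_ec_e\nabla_e(u^2)\nabla_e\Gamma=U(x)-u(x)^2\le1.
\end{equation}

Let $z_e=|i_e\nabla_eu|$, and call $e$ \emph{large} if $z_e>n^{-2}$. A large edge has $|\nabla_eu|>n^{-2}$ and $|i_e|>n^{-2}$. Since $c_e\le1$ and $q_e\le1$, it satisfies $n^{-2}\le\Gamma_e\le Wn^{2p}$. By \eqref{eq:flux},
\[\sum_{e\text{ large}}\frac{|i_e||\nabla_e\Gamma|}{\Gamma_e}\le\sum_{e\text{ large}}|i_e|\int_{I_e}\frac{ds}{\max\{s,n^{-2}\}}\le\int_0^{Wn^{2p}}\frac{ds}{\max\{s,n^{-2}\}}\le4p\Lambda.\]
We have $z_e^2=q_e|i_e||\nabla_e\Gamma|/\Gamma_e$. By Cauchy--Schwarz and \eqref{eq:qv}, the large edges contribute at most $2\sqrt{p\Lambda}$ to $\sum_ez_e$. The other edges contribute at most $1$, which proves the first estimate.

For the second we only need the edges with $z_e>0$. Let $L_e$ be the mean of $\log s$ over $I_e$. The mean of $\log s$ over $[0,b]$ is $\log b-1$, and so $|L_e-\log\Gamma_e|\le2$. Taking $\phi=\Gamma\log\Gamma-\Gamma$ in \eqref{eq:harm} gives the cancellation $\sum_ei_e\nabla_eu\,L_e=0$. Moreover, $\log(w_e|\nabla_eu|^p)=\log q_e-\log\Gamma_e$ and $z_e^2\le q_e\le1$. The sum in question is therefore bounded by
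\[\sum_ez_e\big(2+2\log(1/z_e)\big)\le(2+4\log n)\big(2\sqrt{p\Lambda}+1\big).\]
For the edges that are not large, we used that $z(1+\log(1/z))$ is increasing on $(0,1]$.
\end{proof}

Now let the exponent and weights depend on a parameter $s$, along one of the paths $(p,w^{1-s}\tilde w^s)$, $(s,w)$ or $(s,w^s)$. The minimizer is continuous in $s$, by compactness and uniqueness. It is also definable in the real exponential field, which is o-minimal \cite{Wilkie}. Definable functions of one variable are piecewise $C^1$ \cite[Chapter 7]{vdD}. Hence, apart from finitely many $s$, the minimizer is $C^1$ in $s$ and the sign ($+$, $-$ or $0$) of each $\nabla_eu$ is locally constant.

At such a value of $s$, we multiply the whole path of weights by a constant so that the largest weight is $1$. Differentiating \eqref{eq:EL} gives
\[\sum_ec_e\big((p-1)\nabla_e\dot u+\xi_e\nabla_eu\big)\nabla_e\phi=0,\qquad\text{where}\quad\xi_e=\frac{\dot w_e}{w_e}+\dot p\log|\nabla_eu|.\]
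Edges with $\nabla_eu=0$ also have $\nabla_e\dot u=0$ and do not contribute. Taking $\phi=\Gamma$ and using \eqref{eq:green}, we arrive at
\begin{equation}\label{eq:dot}
(p-1)\dot u(x)=-\sum_e\xi_e\,i_e\nabla_eu.
\end{equation}

\begin{proposition}\label{prop:small}
If $\kappa\le1$, then $\|u_p[\tilde w]-u_p[w]\|_\infty\le C\kappa\sqrt{\Lambda/p}$.
\end{proposition}
\begin{proof}
Normalize so that $1\le\tilde w/w\le\ee^\kappa$. Along the path $w^{1-s}\tilde w^s$, $0\le s\le1$, the contrast is at most $\ee W$ and $|\xi_e|\le\kappa$. By \eqref{eq:dot} and Lemma \ref{lem:green}, $|\dot u(x)|\le3\kappa\sqrt{p\Lambda+1}/(p-1)$. We integrate in $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:homotopy}]
Normalize $\max w=1$. For the weights $w^p$ we have $p\xi_e=\log(w_e^p|\nabla_eu|^p)$. For the weights $w$ we have $p\xi_e=\log(w_e|\nabla_eu|^p)-\log w_e$, with $|\log w_e|\le\log W$. In both cases $\Lambda\le\log(nW)$. Then \eqref{eq:dot} and Lemma \ref{lem:green} give $|\dot u(x)|\le Cp^{-3/2}\log^{3/2}(nW)$, and we integrate in $p$.
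\end{proof}

\subsection{Graphs on which the rates are attained}\label{sec:lower}

In a layered graph whose conductances grow geometrically, the linearized random walk moves steadily through the layers. A bias of order $\kappa/p$ per layer then accumulates for $N^2$ steps before the walk crosses a strip of width $N$. Similar mechanisms underlie the instability results of \cite{Benjamini,DP} for $p=2$. For large $p$ the growth is cheap to realize, since a path of $\ell$ edges has conductance $\ell^{1-p}$.

\begin{proposition}\label{prop:example}
Let $p\ge2$, $\kappa>0$ and $K=\ee^\kappa$, and let $N\ge1$ be an integer with $\kappa N\le p-1$. There are a graph with at most $19N^5\exp\big((6+2\kappa)N^2/(p-1)\big)$ vertices, two of them labeled, and weights $\tilde w_e\in\{1,K\}$, such that
\[\|u_p[\tilde w]-u_p[1]\|_\infty\ge\frac{\kappa N}{192(p-1)}.\]
If $K$ is an integer, the same lower bound holds for $\|u_p[1]-u_\infty[1]\|_\infty$ on a graph with at most $K$ times as many vertices.
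\end{proposition}
\begin{proof}
Let $T=N^2$, and take nodes $(t,j)$ for integers $0\le t\le T$ and $|j|\le N$. For $t<T$, a \emph{right link} of level $t$ joins $(t,j)$ to $(t+1,j+1)$, and a \emph{left link} of level $t$ joins $(t,j)$ to $(t+1,j-1)$. A link of level $T$ joins $(T,j)$ to $(T,j+1)$. We include all links whose endpoints exist. Identify the nodes with $j=N$ to one vertex with label $N$, and those with $j=-N$ to one vertex with label $-N$.

Each link of level $t$ is a path of $\ell_t$ edges, where
\[\ell_T=2,\qquad\ell_{t-1}=\big\lceil M^{1/(p-1)}\ell_t\big\rceil,\qquad M=180K^2.\]
There are at most $6N^3$ links, and $\ell_t\le3N^2M^{T/(p-1)}$. This gives the bound on the size. Let $\tilde w=K$ on right links and $\tilde w=1$ elsewhere.

At an unlabeled node the links come in pairs of equal length, along which $j$ changes by $+1$ and $-1$. Hence the function $j$, extended linearly along links, equals both $u_p[1]$ and $u_\infty[1]$. The function $u_p[\tilde w]$ is also linear along links. On the nodes it therefore solves the problem in which a link of level $t$ is a single edge of weight $\ell_t^{1-p}$, multiplied by $K$ for right links. We claim that
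\[\psi(t,j)=j+\beta(N^2-j^2)(1-2t/T),\qquad\beta=\frac\kappa{96(p-1)},\]
is a subsolution of this problem.

Fix $(t,j)$ with $|j|<N$, and let $\alpha=1-2\beta j(1-2t/T)\in[\frac12,\frac32]$. For $|t'-t|=1$ we have
\[|\psi(t',j\pm1)-\psi(t,j)\mp\alpha|\le3\beta.\]
The logarithm of the absolute value of such an increment is thus within $12\beta$ of $\log\alpha$. Its $(p-1)$-th power consequently lies between $K^{-1/8}\alpha^{p-1}$ and $K^{1/8}\alpha^{p-1}$.

We bound the contributions to the graph $p$-Laplacian of $\psi$ at $(t,j)$ in units of $\alpha^{p-1}\ell_t^{1-p}$. If $t>0$, the two links of level $t-1$ contribute at least
\[-M^{-1}(K^{9/8}-K^{-1/8})\ge-\tfrac54\kappa K^{9/8}M^{-1}\ge-\kappa/144.\]
If $t<T$, the two links of level $t$ contribute at least $K^{7/8}-K^{1/8}\ge3\kappa/4$. If $t=T$, the two links of level $T$ have increments $\alpha+\beta$ and $-(\alpha-\beta)$. They contribute at least
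\[(1+\beta/\alpha)^{p-1}-1\ge(p-1)\beta/\alpha\ge\kappa/144.\]
This proves the claim.

Since $\psi$ agrees with the labels, testing with $(\psi-u_p[\tilde w])_+$ gives $u_p[\tilde w]\ge\psi$. Thus $u_p[\tilde w](0,0)\ge\beta N^2$, while $j=0$ at this node. Rescaling the labels to $0$ and $1$ divides the difference by $2N$.

If $K$ is an integer, replace each right link by $K$ parallel unweighted copies. On the nodes, the minimizer of $J_p$ for the new graph equals $u_p[\tilde w]$, while $j$ still solves \eqref{eq:inf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\log n\ge32$, and suppose first that $\kappa\le\kappa_*:=\min\{p-1,(\log n)/32\}$. Apply Proposition \ref{prop:example} with
\[N=\left\lfloor\min\left\{\frac{p-1}\kappa,\ \sqrt{\frac{(p-1)\log n}{32\max\{\kappa,1\}}}\right\}\right\rfloor\ge1.\]
Both graphs have at most $19n^{1/32}(n^{1/10}\log n)^{5/2}n^{1/4}$ vertices, which is at most $n$ for large $n$. We attach leaves to reach exactly $n$ vertices, which does not change the solutions on the old vertices. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, we obtain (i).

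For $\kappa_*<\kappa\le\log n$ we use the example for $\kappa_*$. Either $\kappa_*=p-1$ and its lower bound is a constant, or $\kappa_*\ge\kappa/32$ and we lose only a constant factor. For (ii) we take $K=\lfloor\ee^{\kappa_*}\rfloor$, which satisfies $\log K\ge\kappa_*/2\ge1/2$, and consider the same two cases.
\end{proof}

\section{Convergence rates in the continuum}\label{sec:cont}

Let $\Omega\subset\R^d$ be open, bounded and uniformly convex. By this we mean that $\Omega$ is convex and, for some $D>0$,
\begin{equation}\label{eq:convex}
(x-y)\cdot\mathbf n\ge|x-y|^2/D
\end{equation}
for all $y\in\bar\Omega$, all $x\in\partial\Omega$ and all outer unit normals $\mathbf n$ at $x$. A ball of diameter $D$ has this property, and it implies $\operatorname{diam}\Omega\le D$.

Let $\mO\subset\bar\Omega$ be closed and nonempty, and let $g:\mO\to\R$ be $L$-Lipschitz. Let $a>0$ be measurable with contrast at most $K$. For $p>d$, let $u_p$ minimize $\int_\Omega a|\nabla u|^p\,dx$ over $u\in W^{1,p}(\Omega)\subset C(\bar\Omega)$ with $u=g$ on $\mO$. Let $u_\infty$ be the absolutely minimal Lipschitz extension of $g$ to $\bar\Omega$, which is reviewed in Appendix \ref{sec:app}.

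\begin{theorem}[Continuum rate]\label{thm:cont}
For all $p>d$ we have
\[\|u_p-u_\infty\|_\infty\le CLD\sqrt{\frac{d+\log K}p}.\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:contlower}
There are a constant $K_0$, a disc $\Omega\subset\R^2$, and a smooth function $g$ on $\mO=\partial\Omega$ with the following property. For all $p>2$ and $K\ge K_0$, there is a smooth weight of contrast at most $K$ for which
\[\|u_p-u_\infty\|_\infty\ge c\min\Big\{1,\sqrt{\frac{\log K}p}\Big\}.\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:cont} contains the Dirichlet problem in any bounded open set $U$. Extend the boundary data to an $L$-Lipschitz function, let $\Omega\supset\bar U$ be a ball with $D\le3\operatorname{diam}U$, and take $\mO=\bar\Omega\setminus U$. For $a\equiv1$ this improves the rate $p^{-1/4}$ of \cite{Bungert} to $p^{-1/2}$.
\end{remark}

\begin{remark}
For random geometric graphs $a=\rho^2$ \cite{ST}. The theorems say that a density bounded above and below is forgotten at the rate $p^{-1/2}$ however rough it is, and that no better uniform rate holds. A weight can influence the limit only if $\log K$ is at least of order $p$. The operator found in \cite{FCL} for symmetrized $k$-NN graphs corresponds to $a=\rho^{1-p/d}$, which is of exactly this size.
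\end{remark}

\subsection{A strict supersolution}

In the proof of Theorem \ref{thm:cont} we normalize $L=D=1$, $0\in\Omega$ and $1\le a\le K$. We let $\mu$ be Lebesgue measure on $\Omega$, scaled to have total mass one, and set
\[\eps=\sqrt{(d+\log K)/p}.\]
Both solutions lie between $\min g$ and $\max g$, so we may assume $\eps\le1/4$. Then $p\ge16d$ and $K^{1/p}\le1+2\eps^2\le9/8$.

A concave function of $u_\infty$ gains too little strictness where the gradient is small. We use instead an inf-convolution with variable radius,
\begin{equation}\label{eq:v}
v(x)=\min_{y\in\bar\Omega}\big\{u_\infty(y)+P(\Theta(x,y))\big\},\qquad x\in\R^d,
\end{equation}
where $P(s)=(s_+/\eps)^3$ and $\Theta(x,y)=|x-y|-\eps(16+|x|^2)$. Convolutions with variable radius were introduced by Caffarelli \cite{Caffarelli} for free boundary problems. Armstrong and Smart \cite{AS} used a fixed radius for $\Delta_\infty$.

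\begin{lemma}\label{lem:super}
On $\bar\Omega$ we have $u_\infty-18\eps\le v\le u_\infty$, and $|\nabla v|\le3/2$ a.e. Moreover, the following hold with $\Omega'=\{x\in\Omega:\dist(x,\mO)>20\eps\}$.
\begin{enumerate}
\item[(i)] For a.e.\ $x\in\Omega'$ there is $x'\in\bar\Omega$ with $|x'-x|\le2\eps$ and $v(x)-v(x')\ge\frac23\eps|\nabla v(x)|$.
\item[(ii)] For every nonnegative $\phi\in W^{1,p}(\Omega)$ vanishing on $\Omega\setminus\Omega'$,
\[\int|\nabla v|^{p-2}\nabla v\cdot\nabla\phi\,d\mu\ge\frac{(p-1)\eps}2\int|\nabla v|^{p-1}\phi\,d\mu.\]
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $P(\Theta(\cdot,y))$ are locally bounded in $C^2$, uniformly in $y$. Hence $v$ is locally semiconcave, and has a second order Taylor expansion almost everywhere.

Let $x\in\bar\Omega$, let $y$ attain the minimum in \eqref{eq:v}, and put $R=|x-y|$. Comparing with the choice $y=x$ gives $v\le u_\infty$ and $P(\Theta(x,y))\le1$. Therefore $R\le18\eps$ and $v\ge u_\infty-18\eps$. Wherever $v$ is differentiable with $\nabla v(x)\ne0$, we have $R>16\eps$ and
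\begin{equation}\label{eq:grad}
\nabla v(x)=\lambda b,\qquad\lambda=P'(\Theta(x,y))>0,\qquad b=\omega-2\eps x,\qquad\omega=\frac{x-y}R.
\end{equation}
For $x\in\Omega$ we have $\frac12\le|b|\le\frac32$. Since $y+s\omega\in\Omega$ for small $s>0$, the minimality of $y$ yields
\begin{equation}\label{eq:slope}
u_\infty(y+s\omega)\ge u_\infty(y)+\lambda s-o(s).
\end{equation}
Thus $\lambda\le1$ and $|\nabla v|\le3/2$.

(i) Let $x\in\Omega'$ be as in \eqref{eq:grad}, so that $\dist(y,\mO)>2\eps$. By \eqref{eq:slope} and Lemma \ref{lem:cones}(i), there is $y'\in\bar\Omega$ with $|y'-y|\le\eps$ and $u_\infty(y')\le u_\infty(y)-\lambda\eps$. Let $x'$ be obtained by moving $x$ towards $y'$ by the distance $\min\{2\eps,|x-y'|\}$. Either $x'=y'$, or
\[\Theta(x',y')\le\Theta(x,y)+\eps-2\eps+4\eps^2\le\Theta(x,y).\]
In both cases $v(x')\le v(x)-\lambda\eps$. Since $\lambda\ge\frac23|\nabla v(x)|$, this proves (i).

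(ii) We first show that
\begin{equation}\label{eq:ae}
\Delta_pv:=\div(|\nabla v|^{p-2}\nabla v)\le-\tfrac12(p-1)\eps|\nabla v|^{p-1}\quad\text{pointwise a.e.\ in }\Omega'.
\end{equation}
Since $p>2$, both sides vanish where $\nabla v=0$. Let $x\in\Omega'$ be a point of twice differentiability at which \eqref{eq:grad} holds. The function $u_\infty(y)+P(\Theta(\cdot,y))$ touches $v$ from above at $x$. For unit vectors $\tau\perp b$ this gives
\begin{equation}\label{eq:tangent}
\tau^T\nabla^2v(x)\tau\le\lambda/R\le\lambda/(16\eps).
\end{equation}

For the remaining direction, let $\zeta=b/|b|^2$. By the implicit function theorem, there is a smooth function $\sigma$ near $y$ with $\sigma(y)=0$ and
\[\Theta(x+\sigma(y')\zeta,y')=\Theta(x,y).\]
Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $\omega$, so that $|\zeta^\perp|\le2\eps/|b|^2\le4\eps|\zeta|$. Implicit differentiation gives
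\[\nabla\sigma(y)=\omega\quad\text{and}\quad\omega^T\nabla^2\sigma(y)\omega=2\eps|\zeta|^2-|\zeta^\perp|^2/R\ge\eps|\zeta|^2.\]
By \eqref{eq:v}, the function $y'\mapsto v(x+\sigma(y')\zeta)-P(\Theta(x,y))$ touches $u_\infty$ from below at $y$, relative to $\bar\Omega$. Its gradient at $y$ is $\lambda\omega$. By Lemma \ref{lem:cones}(ii), its second derivative in the direction $\omega$ is nonpositive, and hence
\begin{equation}\label{eq:normal}
\zeta^T\nabla^2v(x)\zeta\le-\lambda\eps|\zeta|^2.
\end{equation}
Combining \eqref{eq:tangent} and \eqref{eq:normal} with $d\le2(p-1)\eps^2$, we obtain
\[\Delta_pv(x)\le\lambda|\nabla v|^{p-2}\Big(\frac d{16\eps}-(p-1)\eps\Big)\le-\tfrac78(p-1)\eps\lambda|\nabla v|^{p-2},\]
which implies \eqref{eq:ae}.

We pass to the weak form as in \cite{JJ}. Let $v_\eta$ be a standard mollification of $v$ at scale $\eta$. On $\Omega$, the gradients $\nabla v_\eta$ are uniformly bounded and the Hessians $\nabla^2v_\eta$ are uniformly bounded above. Both converge a.e.\ to those of $v$. In particular, $\Delta_pv_\eta$ is uniformly bounded above.

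Let $\mathbf n$ be an outer normal at $x_0\in\partial\Omega$, and suppose \eqref{eq:grad} holds at a point $x\in\R^d$ with $|x-x_0|\le\eta$. By \eqref{eq:convex} and $R>16\eps$, for small $\eta$ we have
\[\omega\cdot\mathbf n\ge\frac{(R-\eta)^2-\eta}R\ge3\eps\ge2\eps|x|.\]
Thus $\nabla v(x)\cdot\mathbf n\ge0$, and so $\nabla v_\eta\cdot\mathbf n\ge0$ on $\partial\Omega$. Integration by parts yields
\[\int|\nabla v_\eta|^{p-2}\nabla v_\eta\cdot\nabla\phi\,d\mu\ge-\int\phi\,\Delta_pv_\eta\,d\mu.\]
We conclude by sending $\eta\to0$ and using Fatou's lemma and \eqref{eq:ae}.
\end{proof}

\subsection{Proof of the upper bound}

We need Morrey's inequality with a constant independent of the dimension.

\begin{proposition}\label{prop:morrey}
Let $f\in W^{1,p}(\Omega)$ and $\ell\ge\eps$. For $x,x'\in\bar\Omega$ with $|x-x'|\le\ell$ we have
\[|f(x)-f(x')|\le6\ell\,\|\nabla f\|_{L^p(\Omega\cap B(x,2\ell),\,\mu)}.\]
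\end{proposition}
\begin{proof}
We may assume that $f$ is smooth and $\ell\le1$. Denote the norm on the right by $S$. For $z$ on the segment $[x,x']$ and $0<s\le\ell$, H\"older's inequality and a change of variables give
\[\int|\nabla f(z+s(y-z))|\,d\mu(y)\le s^{-d/p}S.\]
Integrate $\nabla f$ along the polygonal path with vertices $x$, $x+\ell(y-x)$, $x'+\ell(y-x')$ and $x'$, and average over $y$. This gives
\[|f(x)-f(x')|\le\Big(2\int_0^\ell s^{-d/p}\,ds+\ell^{1-d/p}\Big)S\le5\ell^{1-d/p}S.\]
Finally, $\ell^{-d/p}\le\eps^{-\eps^2}\le6/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
We use the notation of Lemma \ref{lem:level}, with $u=u_p$ and $v$ given by \eqref{eq:v}, and write $A_t=\{u_p-v>t\}$. Since $u_\infty$ is a competitor, $\|\nabla u_p\|_{L^p(\mu)}\le K^{1/p}\le9/8$. Within distance $20\eps$ of $\mO$, Proposition \ref{prop:morrey} therefore gives $u_p-v\le(135+20+18)\eps$. Hence Lemmas \ref{lem:level} and \ref{lem:super}(ii) apply to $\phi_t$ for all $t\ge200\eps$.

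We claim that for such $t$ and any $S>0$,
\begin{equation}\label{eq:halve}
\E(t)\le S^p\quad\text{implies}\quad\E(t+360\eps S)\le(S/2)^p.
\end{equation}
Suppose $\E(t)\le S^p$, and let $t'=t+72\eps S$. By Lemma \ref{lem:level} we have $\|\nabla\phi_t\|_{L^p(\mu)}\le3S$. Proposition \ref{prop:morrey} with $\ell=4\eps$ then shows that $\Omega\cap B(x,4\eps)\subset A_t$ for every $x\in A_{t'}$. Applying Proposition \ref{prop:morrey} to $v$ with $\ell=2\eps$, and using Lemma \ref{lem:super}(i), we find
\[|\nabla v|\le18S\quad\text{a.e.\ in }A_{t'}.\]
For $s\ge t'$ and $\tau>0$, Lemmas \ref{lem:super}(ii) and \ref{lem:level} now give
\[\frac{(p-1)\eps\tau}{36S}\,\E(s+\tau)\le\frac{(p-1)\eps}2\int|\nabla v|^{p-1}\phi_s\,d\mu\le2\eps^2\E(s).\]
With $\tau=144\eps S/(p-1)$ this reads $\E(s+\tau)\le\E(s)/2$. Iterating $\lceil p\rceil\le2(p-1)$ times proves \eqref{eq:halve}.

We apply \eqref{eq:halve} repeatedly, starting from $t=200\eps$ and $S=3/2$. The increments in $t$ form a geometric series with sum $1080\eps$, so $\E(1280\eps)=0$. By Lemma \ref{lem:level}, $\phi_{1280\eps}$ is constant, and hence zero. Therefore $u_p-u_\infty\le u_p-v\le1280\eps$. Replacing $g$ by $-g$ completes the proof.
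\end{proof}

\subsection{Densities for which the rate is attained}

\begin{proof}[Proof of Theorem \ref{thm:contlower}]
Identify $\R^2$ with $\mathbb C$, and write $\log z=s+i\theta$ for $|z-1|\le1/2$. We take $g=\theta$. This function is smooth and $|\nabla\theta|$ is constant along its gradient lines. Hence $\Delta_\infty\theta=0$, and $u_\infty=\theta$ in every disc in this region.

We build an exact solution for an oscillating weight. For small $\lambda>0$ let
\[\xi=s+\lambda\theta,\qquad k(\xi)=5+4\cos(\xi/\lambda^2),\qquad q=\frac1k-1.\]
The means of $k$ and $q$ over a period are $5$ and $-2/3$. Define
\[V=\theta+\int_0^\xi\frac{\lambda q(r)}{1-\lambda^2q(r)}\,dr,\qquad\Psi=\frac15\Big(\int_0^\xi k(r)\,dr-\lambda\theta\Big),\qquad U=\frac{1-\ee^{-4\lambda V/5}}{4\lambda/5}.\]
In the conformal coordinates $(s,\theta)$, the gradients of $V$ and $\Psi$ are
\[\frac{(\lambda q,1)}{1-\lambda^2q}\qquad\text{and}\qquad\frac k5(1,-\lambda q),\]
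which are orthogonal. Since the period is $2\pi\lambda^2$, we have
\[V=\theta-\tfrac23\lambda s+O(\lambda^2)\quad\text{and}\quad\Psi=s+\tfrac45\lambda\theta+O(\lambda^2).\]
The Euclidean gradients therefore satisfy $c\le|\nabla\Psi|\le C$ and
\[|\nabla U|=\ee^{-s-4\lambda V/5}\big(1+O(\lambda^2)\big)=\ee^{-\Psi+O(\lambda^2)}.\]

Let $a=|\nabla\Psi|(\ee^\Psi|\nabla U|)^{1-p}$. This weight is smooth, and the logarithm of its contrast is at most $C(1+p\lambda^2)$. By orthogonality,
\[a|\nabla U|^{p-2}\nabla U=\ee^{(1-p)\Psi}\nabla^\perp\Psi,\]
where $\nabla^\perp\Psi$ is $\nabla\Psi$ rotated by a right angle. This field is divergence free, so $U$ solves the weighted $p$-Laplace equation.

We now translate, setting $\hat U(z)=U(z-\frac23i\lambda)$ and $\hat a(z)=a(z-\frac23i\lambda)$. We have
\[U=\theta-\lambda\big(\tfrac23s+\tfrac25\theta^2\big)+O(\lambda^2)\quad\text{and}\quad\arg\big(z-\tfrac23i\lambda\big)=\theta-\tfrac23\lambda\ee^{-s}\cos\theta+O(\lambda^2).\]
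Thus $\hat U=\theta-\lambda Q+O(\lambda^2)$, where
\[Q=\tfrac23(s+\ee^{-s}\cos\theta)+\tfrac25\theta^2=\tfrac23+\tfrac13s^2+\tfrac1{15}\theta^2+O(|z-1|^3).\]
Fix a small disc $\Omega$ centered at $z=1$ such that $Q\ge\frac23+2c_0$ on $\partial\Omega$, with $c_0>0$. Let $u_p$ be the minimizer for the weight $\hat a$. The comparison principle gives $u_p\ge\hat U+\min_{\partial\Omega}(\theta-\hat U)$. For small $\lambda$ it follows that
\[u_p(1)-u_\infty(1)\ge2c_0\lambda-O(\lambda^2)\ge c_0\lambda.\]
Finally, take $\lambda=c_1\min\{1,\sqrt{(\log K)/p}\}$. If $c_1$ is small and $K_0$ is large, then $C(1+p\lambda^2)\le\log K$, as required.
\end{proof}

\section{Conclusions}

We determined the worst-case rate at which variational $\ell_p$-based learning approaches Lipschitz learning. It is $\log n/\sqrt p$ on unweighted graphs, for $\log^2 n\le p\le n^{1/10}$, and $p^{-1/2}$ in the continuum for densities of bounded contrast. In both settings the upper bound comes from the decay of energy on level sets. The lower bound comes from a fine structure in the data, whose effect accumulates and is missed by the expansion \eqref{eq:formal}.

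Our extremal graphs and densities depend on $p$, so they do not exclude faster convergence for a fixed smooth density. In particular, for constant density our results only place the optimal exponent between $1/2$ and $1$. We also do not know whether the factor $\sqrt d$ in Theorem \ref{thm:cont} or the power of the logarithm in Theorem \ref{thm:homotopy} is optimal. The proofs rely on the energy, and do not apply to the game-theoretic graph $p$-Laplacian.

\appendix

\section{Review of absolutely minimal Lipschitz extensions}\label{sec:app}

\begin{definition}
A function $u\in C(\bar\Omega)$ satisfies \emph{comparison with cones} off $\mO$ if the following holds. For every nonempty relatively open $V\subset\bar\Omega\setminus\mO$, every $z\in\bar\Omega\setminus V$ and every $b\ge0$, each of the functions $\pm u+b|\cdot-z|$ attains its minimum over $\bar V$ on the boundary of $V$ relative to $\bar\Omega$.
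\end{definition}

The convex set $\bar\Omega$ is a length space. By \cite{PSSW}, an $L$-Lipschitz function on $\mO$ has a unique absolutely minimal extension $u_\infty$, which is $L$-Lipschitz and satisfies comparison with cones off $\mO$. In the interior this property is equivalent to $\Delta_\infty u_\infty=0$ in the viscosity sense \cite{CEG}. The next lemma adapts two arguments from \cite{CEG} to points that may lie on $\partial\Omega$.

\begin{lemma}\label{lem:cones}
Let $y\in\bar\Omega$ with $\dist(y,\mO)>\eps$, let $\lambda>0$, and let $\omega$ be a unit vector with $y+s\omega\in\Omega$ for small $s>0$.
\begin{enumerate}
\item[(i)] If $u_\infty(y+s\omega)\ge u_\infty(y)+\lambda s-o(s)$ as $s\to0^+$, then $u_\infty(y')\le u_\infty(y)-\lambda\eps$ for some $y'\in\bar\Omega$ with $|y'-y|\le\eps$.
\item[(ii)] Suppose $\psi$ has a second order Taylor expansion at $y$, with $\nabla\psi(y)=\lambda\omega$. If $u_\infty-\psi$ has a local minimum at $y$ relative to $\bar\Omega$, then $\omega^T\nabla^2\psi(y)\omega\le0$.
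\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=y+s\omega$ with $s>0$ small.

(i) Let $m$ be the minimum of $u_\infty$ over $\bar\Omega\cap\bar{B(y,\eps)}$. Use comparison with cones on $V=(\bar\Omega\cap B(z,\eps-s))\setminus\{z\}$, with $b=(u_\infty(z)-m)/(\eps-s)$. This gives $u_\infty(z)-u_\infty(y)\le bs$. Dividing by $s$ and sending $s\to0$ yields $\lambda\le(u_\infty(y)-m)/\eps$.

(ii) The function $\psi+\lambda|\cdot-z|$ has zero gradient at $y$, and its Hessian there is $\nabla^2\psi(y)+\frac\lambda s(I-\omega\omega^T)$. If $\omega^T\nabla^2\psi(y)\omega>0$, this matrix is positive definite for small $s$. Then $u_\infty+\lambda|\cdot-z|$ has a strict local minimum at $y$, which contradicts comparison with cones.
\end{proof}

\end{document}
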